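# Escape, rates and point convergence: an equivalence theorem for first-order methods with nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's iteration with momentum $k/(k+r)$ is accelerated, bounded and weakly convergent for $r\ge3$, and Goyal showed that it can escape to infinity for every $0<r<3$. We prove an alternative of this kind for general first-order methods on smooth convex objectives in Hilbert space. The methods have fixed nonnegative coefficients, step sizes bounded below, and memory of any length subject to a mild fading condition. Gradients may carry oracle errors that are summable in weights determined by the method. Over all objectives with a minimizer, four properties are equivalent: no run escapes; the best iterate converges in value at the rate allowed by the total step length; every run is bounded; every run is bounded and has exactly one minimizer among its weak cluster points. For such a method, convergence of the values therefore implies weak convergence of the iterates.

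For methods with long memory, a class that contains Nesterov's method and the optimized gradient method, the equivalence also holds for exact gradients, and the rate is $O(1/k^2)$. As an application, the heavy-ball method with momentum $k/(k+r)$ escapes on a strictly convex objective on $\ell^2$, for every $r>0$ and every constant step size.

## Contents

1. Introduction
2. Statements
3. Runs and tables
4. Rates and drift
5. The dissipation inequality
6. Boundedness and convergence
7. Exact gradients
8. Momentum methods
9. Related work and novelty
10. Open questions
11. Verification and AI disclosure

## 1 Introduction

Gradient descent, the heavy-ball method, Nesterov's method [3] and the optimized gradient method [12] are instances of

$$Y_1=b,\qquad X_k=Y_k-g_k,\qquad Y_{k+1}=Y_k-\sum_{j=1}^k c_{kj}\,g_j. \tag{1.1}$$

Here $g_j$ is the gradient of a smooth convex function $F$ at $Y_j$, and the coefficients are fixed in advance. Convergence of the iterates has been proved one family at a time, each time from a suitable energy. For Nesterov's original method it was proved some forty years after the rate [5, 6]. Goyal [1] then showed that, in the family with momentum $k/(k+r)$, every member outside the known range of acceleration and convergence has iterates that escape to infinity.

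We show that this sharp alternative has a cause that does not depend on the form of the method. We assume nonnegative coefficients and step sizes $c_{kk}$ bounded below.

1. *An equivalence theorem* (Theorem 2.1). Suppose that memory fades, and allow summable oracle errors. Then either some run escapes, or every run is bounded, has the best possible rate at its best iterate, and has exactly one minimizer as a weak cluster point. In the second case the iterates converge weakly whenever the values tend to the minimum.
2. *Exact gradients and long memory* (Theorem 2.3). If each gradient stays in use for a time comparable to its index, it is enough to test exact runs. In this class every method with an $O(1/k^2)$ rate has weakly convergent iterates, however the rate was proved.
3. *Exact gradients and arbitrary memory* (Theorem 2.4). A method that misses its best-iterate rate escapes on an objective with a unique minimizer. A method that is never farther from a minimizer than it was at the start has at most one minimizer as a weak cluster point.

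The main step is to derive a dissipation inequality without an energy. The idea comes from the valley $\sqrt{x^2+y^2}-x$ of [1]. For $x>0$ it has the form $x\psi(y/x)$, so the force along the valley is $s\psi'(s)-\psi(s)$ at $s=y/x$. This is the gap in the convexity inequality between the current point and the minimizer. We show that the gaps of any run can be turned into a force along a new direction. If their weighted sum diverges, we obtain a displacement $N$ from data of size $O(\sqrt N)$, and so an escaping run.

## 2 Statements

An *objective* is a convex function $F$ on a real Hilbert space, with a 1-Lipschitz gradient and an attained minimum. For a method (1.1) put

$$a_k=\sum_{j\le k}c_{kj},\qquad A_k=\sum_{l\le k}a_l,\qquad h_{kj}=\sum_{j\le l<k}c_{lj},\qquad h_j=\sum_{l\ge j}c_{lj}.$$

Thus $Y_k=b-\sum_jh_{kj}g_j$. The number $A_k$ is the total step length after $k$ steps, and $h_j$ is the final weight of the $j$th gradient. We always assume

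**(P)** $c_{kj}\ge0$ for all $j\le k$, and $c_{kk}\ge c$ for some constant $c\in(0,1]$.

Then $A_k\to\infty$ and $c\le h_j\le\infty$. The method has *fading memory* if

**(F)** for each $j$ with $h_j<\infty$, $c_{kj}=o(a_k/A_k)$ as $k\to\infty$.

Condition (F) holds whenever the share $c_{kj}/a_k$ of each gradient is eventually nonincreasing in $k$ up to a constant factor $B$. Indeed, in that case $(c_{kj}/a_k)(A_k-A_n)\le B\sum_{l>n}c_{lj}$ for all large $n<k$. This covers gradient descent and the heavy-ball method with any nonnegative parameter sequences satisfying (P), and Nesterov's iteration with any nonnegative momenta.

We use the inexact oracle of Devolder, Glineur and Nesterov [9]. A vector $g$ is a *$\delta$-gradient* of $F$ at $Y$ if some affine function $\ell$ with slope $g$ satisfies

$$\ell\le F\le\ell+\tfrac12\|\cdot-Y\|^2+\delta. \tag{2.1}$$

A *run* is a solution of (1.1), for some objective and some $b$, in which each $g_k$ is a $\delta_k$-gradient at $Y_k$. It is *exact* if all $\delta_k=0$, that is, if $g_k=\nabla F(Y_k)$. It is *admissible* if $\sum_kh_k^2\delta_k<\infty$, where $\infty\cdot0=0$. This means $\sum\delta_k<\infty$ for gradient descent with constant step, and $\sum k^2\delta_k<\infty$ for Nesterov's method, in line with the error bounds of [9]. No other error sequence can be tolerated (Remark 3.2).

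Relative to a minimizer $z$, define the *size* $R$ and the *gaps* $q_j$ of a run by

$$R^2=\|b-z\|^2+\sum_kh_k^2\delta_k,\qquad q_j(z)=F^*(g_j)+F(z)-\langle g_j,z\rangle-\tfrac12\|g_j\|^2,$$

where $F^*$ is the convex conjugate. The gaps are nonnegative. For an exact run,
$$q_j(z)=F(z)-F(Y_j)-\langle g_j,z-Y_j\rangle-\tfrac12\|g_j\|^2.$$
Boundedness, convergence and cluster points of a run refer to $(X_k)$. A run *escapes* if $\|X_k\|\to\infty$.

**Theorem 2.1** (Equivalence theorem)**.** *For a method satisfying (P) and (F), the following are equivalent.*

*(a) No admissible run escapes.*

*(b) Every admissible run satisfies $\min_{i\le k}F(X_i)-\min F=O(1/A_k)$.*

*(c) All $h_j$ are finite, and $\sum_jh_jq_j(z)<\infty$ for every admissible run and every minimizer $z$.*

*(d) Every admissible run is bounded.*

*(e) Every admissible run is bounded and has exactly one weak cluster point in $\operatorname{argmin}F$.*

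*In that case, every subsequence of an admissible run along which $F(X_k)\to\min F$ converges weakly to that point. Moreover, there is a constant $C$, depending only on the method, such that for every admissible run, every minimizer $z$ and every $k$,*

$$\|X_k-z\|^2+A_k\Big(\min_{i\le k}F(X_i)-\min F\Big)+\sum_jh_jq_j(z)\le CR^2. \tag{2.2}$$

The worst-case rate is never better than $1/A_k$ (Section 3.4). For Nesterov's iteration, convergence of the values comes for free.

**Corollary 2.2.** *Let $\beta_k\in[0,1]$ be arbitrary, and consider*

$$X_0=Y_1=b,\qquad X_k=Y_k-g_k,\qquad Y_{k+1}=X_k+\beta_k(X_k-X_{k-1}). \tag{2.3}$$

*Either some admissible run escapes, or every admissible run converges weakly to a minimizer.*

A method has *long memory* if, for some integer $M\ge1$,

**(L)** $c_{kj}\le M$ and $c_{lj}\le Mc_{kj}$ for $j\le k\le l$, and $c_{kj}\ge1/M$ for $M\le j\le k\le2j$.

Then $k/(2M)\le a_k\le Mk$ for $k\ge2M$. Hence $A_k\asymp k^2$, and (F) holds by the criterion above. The coefficients need not come from any recursion.

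**Theorem 2.3** (Long memory)**.** *Under (P) and (L), each of (a)–(e) is equivalent to its restriction to exact runs. In particular, if $F(X_k)-\min F=O(1/k^2)$ on every exact run, then every exact run converges weakly to a minimizer and every admissible run is bounded.*

A run *drifts* if there is a vector $u$ with $\langle g_k,u\rangle\le0$ for all $k$ and $\langle Y_k,u\rangle\to\infty$. A drifting run escapes, since $\langle X_k,u\rangle\ge\langle Y_k,u\rangle$.

**Theorem 2.4** (Arbitrary memory)**.** *Assume only (P).*

*(a) The rate in Theorem 2.1(b) holds on all exact runs if and only if no exact run drifts. If it fails, some strictly convex objective on $\ell^2$ has an escaping exact run.*

*(b) Suppose that, for infinitely many $k$, all exact runs satisfy $\|X_k-z\|\le\|b-z\|$ for all minimizers $z$. Then every exact run has that rate, satisfies $\sum_jh_jq_j(z)\le\frac12\|b-z\|^2$, and has at most one weak cluster point in $\operatorname{argmin}F$.*

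In our indexing, the momentum $k/(k+r)$ is $\beta_k=(k-1)/(k+r-1)$.

**Corollary 2.5.** *For this momentum, every $r>0$ and every $\alpha>0$, the heavy-ball method*
$$Y_{k+1}=Y_k-\alpha\nabla F(Y_k)+\beta_k(Y_k-Y_{k-1})$$
*has $\|Y_k\|\to\infty$ for some strictly convex objective on $\ell^2$ and some starting point.*

## 3 Runs and tables

Except when comparing two minimizers, we translate so that $z=0$ and $F(0)=0$.

### 3.1 The proximal form

The convex functions with 1-Lipschitz gradient are exactly the Moreau envelopes $F(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ of proper lower semicontinuous convex functions, and $F^*=\varphi^*+\frac12\|\cdot\|^2$ [13, Theorem 18.15]. We have $F\le\varphi$, and the two functions have the same minimizers and the same minimum. We often describe an objective by its $\varphi$.

By conjugation, the correspondence $\varphi\leftrightarrow F$ preserves order in both directions. Put $X=Y-g$. In (2.1), $\ell$ is the envelope of $\ell+\frac12\|g\|^2$. The upper bound is the envelope of the function equal to $\ell(X)+\frac12\|g\|^2+\delta$ at $X$ and to $+\infty$ elsewhere. So $g$ is a $\delta$-gradient at $Y$ exactly when $\varphi$ has an affine minorant with slope $g$ that is within $\delta$ of $\varphi$ at $X$. Equivalently,

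$$\varphi(X)+\varphi^*(g)-\langle g,X\rangle\le\delta. \tag{3.1}$$

The gaps are $q_j=\varphi^*(g_j)$, and an exact step is $X_k=\operatorname{prox}_\varphi(Y_k)$ with $g_k\in\partial\varphi(X_k)$.

If $(X',g')$ is the exact pair at $Y$, adding the two subgradient inequalities gives $\langle g-g',X-X'\rangle\ge-\delta$. Since $g-g'=X'-X$,

$$\|X-\operatorname{prox}_\varphi(Y)\|=\|g-\nabla F(Y)\|\le\sqrt\delta. \tag{3.2}$$

### 3.2 Tables

A *table* consists of vectors $b,g_1,g_2,\dots$ in a Hilbert space and real numbers $p_j,q_j$. Its points $X_k,Y_k$ are defined by (1.1). We add an index $*$ at which all vectors and numbers vanish, and put $h_{*j}=0$. The *slacks* and the size of the table are given by

$$S_{ij}=p_i+q_j-\langle g_j,X_i\rangle,\qquad R^2=\|b\|^2+\sum_jh_j^2S_{jj}.$$

A table is *feasible* if all its slacks, including those with index $*$, are nonnegative. The following is a form of convex interpolation [11, 14].

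**Lemma 3.1.** *A run gives a feasible table with $p_i=\varphi(X_i)$, $q_j=\varphi^*(g_j)$ and $S_{jj}\le\delta_j$. Conversely, the vectors of a feasible table form a run, with errors $S_{jj}$, for*
$$\varphi(x)=\sup_j\{\langle g_j,x\rangle-q_j\}\qquad(j=*\text{ included}).$$
*Here $\varphi\ge0=\varphi(0)$, and the $j$th gap lies in $[q_j-S_{jj},q_j]$. A table that is feasible on the indices $*,1,\dots,n$ gives in the same way the first $n$ steps of a run.*

*Proof.* The first claim follows from the Fenchel–Young inequality and (3.1). For the converse, the index $*$ gives $\varphi\ge0$, and $q_j=S_{*j}\ge0$ gives $\varphi(0)=0$. Feasibility gives $\varphi(X_i)\le p_i$. Hence $\langle g_j,X_j\rangle-p_j\le\varphi^*(g_j)\le q_j$, and (3.1) holds with $\delta=S_{jj}$. □

A finite run can always be continued with exact steps. The lemma also moves the vectors of any run into a separable space.

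If $p_i=f_i-\frac12\|g_i\|^2$ and $q_j=\langle g_j,Y_j\rangle-f_j-\frac12\|g_j\|^2$ for some numbers $f_i$ with $f_*=0$, then

$$S_{ij}=f_i-f_j-\langle g_j,Y_i-Y_j\rangle-\tfrac12\|g_i-g_j\|^2. \tag{3.3}$$

The table of an exact run has this form, with $f_i=F(Y_i)$.

**Remark 3.2.** Let $e_j$ be orthonormal and let $\delta_j\ge0$. The table with $b=0$, $g_j=\sqrt{\delta_j}\,e_j$ and $p_j=q_j=0$ is feasible and has $S_{jj}=\delta_j$. It satisfies $\|X_k\|^2\ge\sum_jh_{kj}^2\delta_j$. So every error sequence that is not admissible permits escape.

### 3.3 Scaling and sums

To *scale* a table by $t>0$, multiply its vectors by $t$ and its numbers by $t^2$. To *add* tables, take the orthogonal sum of their vectors and add their numbers. Slacks and squared sizes scale by $t^2$ and are additive. The summands of a feasible table need not be feasible.

For runs, these operations correspond to the objectives $t^2F(\cdot/t)$ and $\sum_mF_m(x_m)$. Values, gaps and errors also scale by $t^2$ and add. By (3.2) and induction, $\|g_k\|\le C_kR$ on every admissible run, and therefore $0\le p_k,q_k\le C_k'R^2$. So countably many runs can be added whenever their squared sizes are summable.

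This gives a uniform boundedness principle. If some quantity is unbounded on runs of size 1, we choose runs on which it exceeds $8^m$, scale the $m$th by $2^{-m}$, and add them. Runs of size 0 are constant and may be ignored.

### 3.4 Two scalar runs

The *ramp* is the exact run for $\varphi(\xi)=\lambda\max\{\xi,0\}$ from $b>0$. Its gradients lie in $[0,\lambda]$. It has $g_i=\lambda$ and $X_i=b-\lambda(A_{i-1}+1)$ for as long as this number is nonnegative. Since $F(\xi)\ge\lambda\xi-\lambda^2/2$, the choice $\lambda=b/(2(A_n+1))$ gives

$$X_i\ge b/2,\qquad F(X_i)\ge\frac{\lambda b}4=\frac{b^2}{8(A_n+1)}\qquad(i\le n). \tag{3.4}$$

The *flat parabola* is the exact run for $F(\xi)=\eta\xi^2/2$ from 1. It has $Y_i=1-\eta A_{i-1}+O(\eta^2)$ and $S_{ij}=\frac12\eta(1-\eta)(Y_i-Y_j)^2$. For fixed $n$ and small $\eta>0$, all its off-diagonal slacks on $*,1,\dots,n$ are positive.

## 4 Rates and drift

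**Proposition 4.1.** *Assume (P), and consider either the class of exact runs or the class of admissible runs. Within that class, the following are equivalent.*

*(i) No run drifts.*

*(ii) There is $C_1$ such that $\langle Y_k,u\rangle\le C_1R$ for every run, every $k$, and every unit vector $u$ with $\langle g_j,u\rangle\le0$ for all $j$.*

*(iii) There is $C_0$ such that $A_k\min_{i\le k}F(X_i)\le C_0R^2$ for every run and every $k$.*

*(iv) Every run satisfies $\min_{i\le k}F(X_i)=O(1/A_k)$.*

*These conditions imply that all $h_j$ are finite.*

*Proof.* Clearly (ii) implies (i), and (iii) implies (iv). The converses follow from Section 3.3. For (i) implies (ii), use the direction $\bigoplus_m2^{-m}u_m$ and the fact that each $\langle Y_k,u_m\rangle$ is nondecreasing in $k$.

*(ii) implies (iii).* Fix a run and $n$. Put $v=\min_{i\le n}\varphi(X_i)$ and $\varepsilon=(v/(A_n+1))^{1/2}$. Tilt the objective in a new coordinate:
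$$\Phi(y,\xi)=\max\{\varphi(y)-\varepsilon\xi,\,0\}.$$
Start from $(b,0)$ and use the gradients $(g_i,-\varepsilon)$ for $i\le n$. The new coordinate of the $i$th iterate is $\xi_i=\varepsilon(A_{i-1}+1)$, so $\varepsilon\xi_i\le v\le\varphi(X_i)$. The first branch of $\Phi$ is therefore active, and these steps have the same errors as before.

Continue with exact steps. The origin minimizes $\Phi$, and the size is at most $R$. Since $\Phi$ is nonincreasing in $\xi$, all gradients have a nonpositive last coordinate. Applying (ii) at $k=n+1$ gives $\varepsilon A_n\le C_1R$. Thus $A_nv\le(1+1/c)C_1^2R^2$, and (iii) follows from $F\le\varphi$.

*(iii) implies (ii).* By Lemma 3.1 we may replace $\varphi$ by $\sup_j\{\langle g_j,\cdot\rangle-q_j\}$, which is nonincreasing along $u$. The sequence $s_k=\langle Y_k,u\rangle$ is nondecreasing and at least $-R$. Suppose that $D=s_n>R$. For $i<n$, (P) gives $-c\langle g_i,u\rangle\le s_{i+1}-s_i$, so
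$$\langle X_i,u\rangle\le s_i+(D-s_i)/c\le2D/c.$$
Put $\lambda=R/(2(A_n+1))$ and $\varepsilon=c\lambda R/(4D)$, so that $\varepsilon\le D/8$. Define
$$\Phi(y,\xi)=\max\big\{\varphi(y)+\lambda\max\{\xi,0\},\ \varepsilon\langle y,u\rangle\big\}.$$
Start from $(b,R)$ and use the gradients $(g_i,\lambda)$ for $i<n$. By (3.4), $\lambda\xi_i\ge\lambda R/2\ge\varepsilon\langle X_i,u\rangle$. So the first branch is active and the errors are unchanged. Continue with exact steps. The new run $\tilde X$ has squared size at most $2R^2$.

Along $u$, the function $\Phi$ increases at rate at most $\varepsilon$. Hence every gradient of the new run has $u$-component at most $\varepsilon$, and
$$\langle\tilde X_k,u\rangle\ge D-\varepsilon(A_{k-1}+1)\qquad(k\ge n).$$
Let $K\ge1$ be the least index with $\varepsilon(A_K+1)>D/2$. Then $A_K\ge D/(4\varepsilon)$.

The envelope $\tilde F$ of $\Phi$ dominates both $\varepsilon\langle y,u\rangle-\varepsilon^2/2$ and $\lambda\xi-\lambda^2/2$. The first bound gives $\tilde F(\tilde X_k)\ge\varepsilon D/4$ for $n\le k\le K$. The second gives $\tilde F(\tilde X_k)\ge\lambda R/4\ge\varepsilon D/4$ for $k<n$. Now (iii) at $K$ yields $D^2/16\le2C_0R^2$, which proves (ii).

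Finally, the ramp with $\lambda=1$ and $b=A_{j-1}+1$ has $Y_k\le b-h_{kj}$. It drifts if $h_j=\infty$. □

## 5 The dissipation inequality

**Proposition 5.1.** *Assume (P) and (F). If no admissible run drifts, then $\sum_jh_jq_j<\infty$ on every admissible run.*

By Proposition 4.1, all $h_j$ are finite and (ii) holds for admissible runs. Suppose that the table $T$ of a run of size $R$ has $\sum_jh_jq_j=\infty$. For each integer $N$ we construct a run of size $O(\sqrt N)$ that is pushed a distance $N$ in one direction. This will contradict (ii).

### 5.1 Separated blocks

We choose successively finite sets $I_1<\dots<I_N$ of indices and weights $w_j>0$ on them. Once $I_1,\dots,I_{m-1}$ are chosen, put
$$\sigma^m_i=\sum_{l\in I_1\cup\dots\cup I_{m-1}}h_{il}w_l.$$
This sequence is nondecreasing in $i$ and has a finite limit $\sigma^m_\infty$. By (F) there is an $n_m\ge1$, beyond all earlier blocks, such that
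$$\sigma^m_\infty-\sigma^m_k\le1,\qquad\sigma^m_{k+1}-\sigma^m_k\le\frac{a_k}{A_k+1}\qquad(k\ge n_m).$$
For $i<j$ write $\theta_{ij}=(A_{j-1}-A_{i-1})/(A_{j-1}+1)$. Summing the increments gives

$$\sigma^m_j-\sigma^m_i\le\min\Big\{1,\frac{\theta_{ij}}{1-\theta_{ij}}\Big\}\le2\theta_{ij}\qquad(n_m\le i<j). \tag{5.1}$$

Let $\gamma_m=1/\sum_{i\le n_m}h_i^2$. Since $h_j\ge c$ and $\sum_jh_jq_j=\infty$, the series $\sum_{j>n_m}h_j\min\{q_j,\gamma_m/N\}$ diverges. We can therefore choose $I_m\subset(n_m,\infty)$ and its weights so that

$$0<w_j\le\min\{q_j,\gamma_m/N\},\qquad\sum_{j\in I_m}h_jw_j=1. \tag{5.2}$$

In particular $0\le\sigma^m_i\le m-1<N$ for all $m$ and $i$.

### 5.2 The pushing table

Let $u$ and the vectors $e_j$ be orthonormal. By (5.2), $u_m=\sum_{j\in I_m}\sqrt{h_jw_j}\,e_j$ is a unit vector. Define a table $T'$ with $b'=0$, all $p_i'=0$, and
$$g_j'=-\sqrt{w_j/h_j}\;e_j+w_j(u_m-u),\qquad q_j'=-w_j\sigma^m_j\qquad(j\in I_m).$$
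Outside the blocks, let $g'_j=0$ and $q'_j=0$. For $j$ and $l$ in the blocks, expansion gives $\langle g_j',u\rangle=-w_j$ and

$$\langle g_j',g_l'\rangle=\begin{cases}w_j/h_j,&l=j,\\0,&l\ne j\text{ in the same block},\\w_jw_l,&l\text{ in another block}.\end{cases}$$

All these products are nonnegative, and $X_i'=-g_i'-\sum_lh_{il}g_l'$. So for $j\in I_m$ and every $i$, including $*$,

$$S'_{ij}\ge w_j(\sigma^m_i-\sigma^m_j),\qquad S'_{jj}=w_j/h_j. \tag{5.3}$$

For all other $j$ we have $S'_{ij}=0$. By (5.2), the squared size of $T'$ is $N$, and $\langle Y'_k,u\rangle\to N$.

### 5.3 Restoring feasibility

By (5.3), a slack $S'_{ij}$ can be negative only when $j\in I_m$ and either $i=*$ or $i<j$. We cover these cases by adding three kinds of feasible tables.

*The case $i=*$.* Add $T$ scaled by $\sqrt N$. It contributes $Nq_j\ge w_j\sigma^m_j$ to $S_{*j}$, and its squared size is at most $NR^2$. This one copy of $T$ serves all $N$ blocks.

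*The case $i\le n_m$.* For each $m$, add the table whose only nonzero entries are $p_i=\gamma_m$ for $1\le i\le n_m$. It contributes $\gamma_m\ge Nw_j$ to $S_{ij}$, and its squared size is 1.

*The case $n_m<i<j$.* For each $j$ in the blocks, put $\lambda=1/(A_{j-1}+1)$ and $\kappa=1/h_j$. Consider $\varphi(\xi)=\max\{\lambda\xi,-\kappa\xi\}$ with starting point 1. Exact steps give $g_i=\lambda$ and $X_i=\theta_{ij}$ for $i<j$, and then $Y_j=\lambda$. At step $j$ use $g_j=\lambda-\kappa$, so that $X_j=\kappa$ and $\varphi^*(g_j)=0$. Continue with exact steps.

This run has $S_{jj}=\kappa^2$, so its squared size is 2. It has $S_{ij}=\kappa\theta_{ij}$ for $i<j$. Add it, scaled by $\sqrt{2h_jw_j}$. It then contributes $2w_j\theta_{ij}$ to $S_{ij}$, which is enough by (5.1). The squared sizes of these summands total $4N$.

The sum of all the tables is feasible and has squared size at most $N(R^2+6)$. By Lemma 3.1 it gives an admissible run. Its gradients have nonpositive $u$-components, and $\langle Y_k,u\rangle\to N$. Proposition 4.1(ii) gives
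$$N\le C_1\sqrt{N(R^2+6)},$$
which is false for large $N$. This proves Proposition 5.1. □

## 6 Boundedness and convergence

We now prove Theorem 2.1. A drifting run escapes, so Proposition 4.1 shows that (a) implies (b). Propositions 4.1 and 5.1 show that (b) implies (c).

### 6.1 From (c) to (d)

By Section 3.3, (c) gives a constant $C_2$ with $\sum_jh_jq_j\le C_2R^2$ on all admissible runs. It suffices to bound $D=\|X_n\|$ when $D>0$ and $D\ge\|X_i\|$ for all $i<n$. Put $u=X_n/D$ and $\kappa=R/h_n$, and place a wall through $X_n$:
$$\Phi(y)=\varphi(y)+\kappa\max\{\langle y,u\rangle-D,0\}.$$
We have $\Phi\ge\varphi$, with equality at $0$ and at $X_1,\dots,X_{n-1}$. So the first $n-1$ steps are steps for $\Phi$ with the same errors.

At step $n$ take $\tilde X=\operatorname{prox}_\varphi(Y_n-\kappa u)$ and $\tilde g=Y_n-\tilde X$. Then $\tilde g=g'+\kappa u$ with $g'\in\partial\varphi(\tilde X)$. Since the proximal map is nonexpansive, (3.2) gives
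$$\|\tilde X-X_n\|\le\kappa+\sqrt{\delta_n}\le2\kappa.$$
The affine function $y\mapsto\varphi(\tilde X)+\langle g',y-\tilde X\rangle+\kappa(\langle y,u\rangle-D)$ has slope $\tilde g$ and lies below $\Phi$. At $\tilde X$ it is within $2\kappa^2$ of $\Phi$. After continuing with exact steps, we therefore have a run of squared size at most $3R^2$. Its $n$th gap is
$$\Phi^*(\tilde g)\ge\langle\tilde g,\tilde X\rangle-\Phi(\tilde X)=\varphi^*(g')+\kappa\min\{\langle\tilde X,u\rangle,D\}\ge\kappa(D-2\kappa).$$
Multiplying by $h_n$ gives $R(D-2R/c)\le3C_2R^2$, that is, $D\le(3C_2+2/c)R$.

This proves (d), and (d) trivially implies (a). The uniform bounds obtained so far give (2.2).

### 6.2 The cluster point

For two minimizers $z,z'$, the definition of the gaps gives
$$|\langle g_j,z-z'\rangle|=|q_j(z')-q_j(z)|\le q_j(z)+q_j(z').$$
By (c), $\sum_jh_j|\langle g_j,z-z'\rangle|<\infty$. Since $0\le h_{kj}\uparrow h_j$, dominated convergence shows that $\langle Y_k,z-z'\rangle$ converges. Since $h_j\ge c$, we also have $\langle g_k,z-z'\rangle\to0$, so $\langle X_k,z-z'\rangle$ converges. If $z$ and $z'$ are both weak cluster points, its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Hence $z=z'$.

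For existence, note that by (3.4) a countable sum of ramps gives an exact run whose values are all positive. Add it to the given run and apply (b). This yields $\liminf_kF(X_k)=\min F$.

Any subsequence along which the values tend to $\min F$ is bounded by (d). Its weak cluster points are minimizers, by weak lower semicontinuity, so it converges weakly to the unique such point. This proves (e) and the statement on subsequences. Since (e) contains (d), the proof of Theorem 2.1 is complete. □

## 7 Exact gradients

### 7.1 Erasing errors

With long memory, errors can be simulated by exact gradients in extra coordinates. An *eraser* for $j$ is a table with $S_{jj}=-1$, all other diagonal slacks zero, and all off-diagonal slacks nonnegative.

**Lemma 7.1.** *Under (P) and (L), every $j$ has an eraser with $\|b\|\le Cj$, where $C$ depends only on the method.*

*Proof.* First let $j$ be large. Put $\eta=1/(32M^5)$, and consider the exact scalar run from 0 with
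$$F'(\xi)=-1+\eta\max\{\xi-A_{j-2},0\}.$$
The minimizer is at distance $O(j^2)$ from the start. We have $Y_i=A_{i-1}$ for $i\le j$, and $Y_i\le A_{i-1}$ for all $i$. For $i<j$,
$$g_j-g_i=\eta a_{j-1}\ge\eta j/(4M).$$
For $j\le l<j+2M$ we have $Y_l-A_{j-2}\le4M^2j$. So for $j\le k<j+2M$,
$$Y_{k+1}-Y_k\ge a_k-\eta\cdot2M\cdot M\cdot4M^2j\ge j/(4M).$$
It follows that $|g_i-g_j|\ge\eta j/(8M)$ for $i=*$ and for all $i\le j+2M$ with $i\ne j$.

Since $F'$ is $\eta$-Lipschitz, (3.3) gives $S_{ij}\ge\frac12(\eta^{-1}-1)|g_i-g_j|^2$. Translate the minimizer to 0 and scale by a suitable multiple of $1/j$. We obtain an exact run of size $O(j)$ with $S_{ij}\ge2$ for all these $i$.

Add the scalar table whose only nonzero entries are $g_j=-1$ and $q_j=-2$. Its slacks vanish outside column $j$. It has $S_{jj}=-1$, and $S_{ij}=h_{ij}-2\ge-2$ for $i\ne j$. By (L), $h_{ij}\ge2$ for $i\ge j+2M$. The sum is therefore an eraser.

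There remain finitely many $j$, say $j\le n$ with $n\ge2M$. The ramp with $\lambda=1$ and $b=A_{n-1}+1$ has $X_i\le1-h_{in}\le-1$ for $i\ge n+2M$. So it has $S_{ij}\ge1$ for these $i$. Adding a flat parabola gives an exact run with $\inf_{i\ne j}S_{ij}>0$. Scale it so that this infimum is 1, and lower $q_j$ by 1. □

*Proof of Theorem 2.3.* Take the table of an admissible run. For each $j$, add an eraser for $j$ scaled by $\sqrt{S_{jj}}$. By (L), $h_j\ge j/M$ for $j\ge M$, so $\sum_jj^2S_{jj}<\infty$. Each eraser differs from an exact run only in its entries $g_j$ and $q_j$, so the sum converges by Section 3.3.

The sum is feasible and has zero diagonal. Thus the given run is an orthogonal projection of an exact run whose gaps are at least as large. This transfers (c) from exact to admissible runs. It also shows that some exact run drifts whenever some admissible run does.

The restriction of any of (a), (b), (d), (e) to exact runs excludes exact drift, directly or by Proposition 4.1. It therefore excludes admissible drift, and Proposition 4.1 gives (b) for all admissible runs. Theorem 2.1 gives the remaining claims. □

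### 7.2 A unique minimizer

The equivalence in Theorem 2.4(a) is Proposition 4.1. If the rate fails, some exact run escapes. By Lemma 3.1 we may take its objective $F$ on a separable space. Choose $n_1<n_2<\cdots$ with $\|X_k\|>4^m$ for all $k\ge n_m$.

Let $F_m=(1-\tau_m)F+\frac{\tau_m}2\|\cdot\|^2$. Finitely many iterates depend continuously on $\tau_m$. So for small $\tau_m>0$, the exact run for $F_m$ from $b$ has $\|X_k\|>4^m$ for $n_m\le k\le n_{m+1}$.

Scale the $m$th run by $2^{-m}$ and add. The resulting objective is strictly convex and is defined on a space isometric to $\ell^2$. Its run has $\|X_k\|>2^m$ for $n_m\le k\le n_{m+1}$, so it escapes. □

### 7.3 Methods that stay in the initial ball

We prove Theorem 2.4(b). Its hypothesis excludes exact drift, so the rate holds and all $h_j$ are finite. Fix an exact run with gaps $q_j$, and an index $k$ as in the hypothesis. Put $t_i=q_i+\sum_lh_{il}q_l$.

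For large $L$, consider the scalar table on $*,1,\dots,k$ with $b'=L$, $g_j'=-q_j/L$, $p_j'=0$ and $q_j'=g_j'X_j'$. Then $X_i'=L+t_i/L$, and
$$S'_{ij}=q_j(t_i-t_j)/L^2,\qquad S'_{*j}=-q_j-q_jt_j/L^2,\qquad S'_{i*}=0.$$
Add the table of the given run. This cancels the term $-q_j$ and leaves all slacks at least $-O(L^{-2})$, with zero diagonal. Adding a flat parabola, scaled by a large multiple of $1/L$, makes the table feasible.

By Lemma 3.1 the result is the beginning of an exact run. The hypothesis, applied to that run, gives
$$(L+t_k/L)^2\le L^2+\|b\|^2+O(L^{-2}).$$
Letting $L\to\infty$ gives $2t_k\le\|b\|^2$. Letting $k\to\infty$ then gives $\sum_jh_jq_j\le\frac12\|b\|^2$. The uniqueness argument of Section 6.2 completes the proof. □

## 8 Momentum methods

### 8.1 Nesterov's iteration

Unrolling (2.3) gives $c_{kk}=1+\beta_k$ and $c_{kj}=\beta_j\cdots\beta_k$ for $j<k$, so (P) holds. Since $a_{k+1}=1+\beta_{k+1}a_k$, the share $c_{kj}/a_k$ is nonincreasing for $k>j$, so (F) holds.

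Put $v_k=X_k-X_{k-1}$, so that $v_k+g_k=\beta_{k-1}v_{k-1}$ for $k\ge2$. By (3.1), $\varphi(X_{k-1})\ge\varphi(X_k)-\langle g_k,v_k\rangle-\delta_k$. Since $\beta_{k-1}\le1$, this gives
$$\varphi(X_k)+\tfrac12\|v_k\|^2+\tfrac12\|g_k\|^2\le\varphi(X_{k-1})+\tfrac12\|v_{k-1}\|^2+\delta_k.$$
On an admissible run $\sum\delta_k<\infty$, so $g_k\to0$. If the run is also bounded, then
$$F(X_k)\le\varphi(X_k)\le\langle g_k,X_k\rangle+\delta_k\to0.$$
Corollary 2.2 now follows from Theorem 2.1. □

### 8.2 The heavy ball

Here $c_{kj}=\alpha\beta_{j+1}\cdots\beta_k$, so (P) and (L) hold. We show that the conditions of Theorem 2.1 fail. For $r\le1$ we have $h_j=\infty$, so (c) fails. Let $r>1$, so that $h_j\asymp j$.

Identify $\mathbb R^2$ with $\mathbb C$. Choose a root of unity $\omega\ne1$ with $\mu=|1-\omega|^2/\alpha<1$. Put $Y_k=\omega^k$ and define $g_k$ by the heavy-ball recursion. Since $1-\beta_k=O(1/k)$, we get $g_k=\mu Y_k+O(1/k)$.

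Form the table (3.3) with $f_k=\mu/2$, and read $1/*$ as 0. If $Y_i=Y_j$, then $S_{ij}=-\frac12|g_i-g_j|^2$. Otherwise $|Y_i-Y_j|$ is bounded below, and
$$S_{ij}=\tfrac12\mu(1-\mu)|Y_i-Y_j|^2+O(1/i+1/j).$$
In both cases $S_{ij}\ge-B(i^{-2}+j^{-2})$ for a constant $B$. Adding $B/k^2$ to both $p_k$ and $q_k$ makes the table feasible, with $S_{kk}=2B/k^2$ and $q_k\to\mu(1-\mu)/2$.

Keep the first $n$ steps and continue with exact steps. By Lemma 3.1, this run has $R^2=O(n)$, while $\sum_jh_jq_j$ is at least a fixed positive multiple of $n^2$ for large $n$. So (2.2) fails.

By Theorem 2.3, the rate fails on some exact run. Theorem 2.4(a) then gives an escaping exact run for a strictly convex objective on $\ell^2$. Since $\|Y_k\|\ge\|X_k\|$ on exact runs, Corollary 2.5 follows. □

**Remark 8.1** (The sign condition). Interleave the queries of the iterations (2.3) with $r=3$ and $r=4$, started at the same point. The result has the form (1.1) with coefficients of both signs. All its exact runs are bounded and have rate $O(1/k^2)$. Now take $F'(\xi)=\min\{\max\{\xi,0\},1\}$ and $b=2$. Each of the two subsequences converges to $-\sum_{k\ge2}\beta_2\cdots\beta_k$, and this number differs for the two values of $r$. So for general coefficients, boundedness and acceleration do not imply convergence.

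## 9 Related work and novelty

Su, Boyd and Candès [2] identified the role of the parameter $r$. Weak convergence of the iterates is due to Chambolle and Dossal [4] for $r>3$. Attouch and Cabot [15] gave sufficient conditions for more general momenta, and Aujol and Dossal [16] treated errors. The critical case was settled by Jang and Ryu [5], who also treat the optimized gradient method, and by Boţ, Fadili and Nguyen [6]. These proofs start from an explicit energy. Both critical methods satisfy (P) and (L), so Theorem 2.3 recovers their convergence on smooth objectives from the rates alone. The comparison of two minimizers in Section 6.2 is the usual Opial-type argument, as in [5, 6].

The closest work on the negative side is Goyal's [1]. From it we take the valley, the permanence of a monotone coordinate, and the summation of rescaled excursions in $\ell^2$. Applied to its escaping iterates, Section 7.2 gives an example with a unique minimizer for every $0<r<3$. This answers, for the iteration, the question in [1] about bounded minimizer sets.

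Morteza [7, 8] constructed escaping flows and bounded nonconvergent flows in the plane for every $0<r<3$. In [7, Lemma 3.6] the displacement along a valley is written as a weighted integral of the force, which is a continuous analogue of $\sum h_jw_j$.

The description of methods by coefficient arrays, and of runs by interpolation inequalities, comes from performance estimation [10, 11, 14]. The root-of-unity orbits in Section 8.2 are those of Goujaud, Taylor and Dieuleveut [17]. See [18] for lower bounds on heavy-ball rates. The form of Theorem 2.1 is modeled on the Lax equivalence theorem [19], with convergence of the values in the role of consistency.

The new contributions are the converse implications for general coefficient arrays: from absence of escape to a rate, from a rate to dissipation, and from dissipation to boundedness. The reduction to exact gradients under long memory is also new. We know of no published versions of these results, though that assessment is provisional.

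## 10 Open questions

Under (P) and (F) alone, does boundedness of all *exact* runs imply the dissipation inequality? We prove this only with long memory or with the sharp distance bound. For which methods can the best iterate in Theorem 2.1(b) be replaced by the last one? When the conditions fail, can the escaping run always be taken in finite dimension? Composite objectives and adaptive coefficients are not treated here.

## 11 Verification and AI disclosure

This paper was written by an AI system. All proofs are conventional, and none has been formalized or externally refereed.
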